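# MARGIN GOVERNS THE COMPLEXITY OF TRAINING RELU NETWORKS OF EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One rectified linear unit (ReLU) can be fitted to $n$ points in time $n^{O(1/\gamma^2)}\mathrm{poly}(L)$ when some optimum has activation margin $\gamma$, where $L$ is the input bit length. That algorithm needs the loss to be convex once the activation pattern is fixed, which fails for general networks. We prove that the margin nevertheless replaces the dimension in every architecture. With $k$ first-layer units, $P$ further trainable parameters and $K$ units in all, squared-loss training is solvable exactly in time $(2^Kn)^{O(k/\gamma^2+P)}\mathrm{poly}(L)$, with or without weight decay. Allowing $q$ violations of the margin costs only a factor $2^{O(Kq)}$. Under the $t$-SUM conjecture, both terms of the exponent are necessary. Under absolute loss, by contrast, one ReLU with two output weights is NP-hard to train at margin $1/3$. Finally, with path-norm regularization and a margin measured in the path norm, networks of depth $D$ and unbounded width can be trained within a factor $1+\varepsilon$ in time $n^{O(D^2/\gamma^2)}\mathrm{poly}(L,\log(1/\varepsilon))$.

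## 1 INTRODUCTION

Consider fitting a network of units $\sigma(z)=\max\{0,z\}$ to $n$ labeled points of $\mathbb R^d$. The known exact algorithms for general networks have $d$ in the exponent. Already for one unit, the problem is NP-hard (Goel et al., 2021) and W[1]-hard in $d$ (Froese et al., 2022).

Anonymous (2026) showed that this hardness comes from points close to the kink of the unit. If an optimal unit keeps every point at distance $\gamma$ from its kink, the exponent drops to $O(1/\gamma^2)$. The models that motivate that result are deep, however. Does the margin also govern the training of deep networks?

There is reason to doubt it. The single-unit algorithm lists the activation patterns of large margin and solves a convex program for each. Once a hidden unit feeds two others, weights multiply one another, and the problem for a fixed pattern is a nonconvex polynomial program in more than $d$ variables. Even training linear networks, which have only one pattern, is $\exists\mathbb R$-complete (Abrahamsen et al., 2021). A margin appears to say nothing about this second difficulty.

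We show that under squared loss the margin controls both difficulties. The resulting exponent is, up to a constant factor, *the number of parameters that the same network would have in input dimension $1/\gamma^2$*.

### 1.1 Our Results

Inputs lie in the unit ball. A network has margin $\gamma$ if, at every sample point, the affine function locally computed at each ReLU separates that point with margin $\gamma$ (Definition 2.2). For example, this holds with $\gamma=r/3$ if no preactivation vanishes within distance $r\le1$ of the sample. No bound on any weight is assumed.

**Theorem 1.1** (restated as Theorem 3.4). *Take any architecture with $K$ units, of which $k$ read the input, and with $P$ trainable parameters beyond the first layer. Suppose that some global minimizer of the squared loss, with or without weight decay, has margin $\gamma$ up to $q$ exceptions. Then an exact global minimizer can be computed in deterministic time*
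$$2^{O(Kq)}\,(2^Kn)^{O(k/\gamma^2+P)}\,\mathrm{poly}(L).$$

Thus every fixed architecture is trainable in polynomial time in unbounded dimension, at constant margin and with $O(\log n)$ exceptions. The case $K=k=1$, $P=q=0$ is the squared-loss algorithmic result of Anonymous (2026).

Neither term of the exponent can be improved.

**Theorem 1.2** (restated as Theorem 4.1). *The $t$-SUM problem reduces to zero-error training at margin $\gamma$ of fully connected networks of either of two kinds:*

- *one hidden layer, with $k/\gamma^2=\Theta(t)$ and $P=k$;*
- *two hidden layers, with $P=\Theta(t)$, $k=O(\sqrt t)$ and $\gamma=1/12$.*

For one unit, Anonymous (2026) obtains the same running time under absolute loss. This does not survive the addition of one output.

**Theorem 1.3** (restated as Theorem 4.2). *Under absolute loss, training $x\mapsto(a_1,a_2)\,\sigma(w^\top x+b)$ is NP-hard at margin $1/3$.*

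The size of the network can also leave the exponent, if the width is unrestricted and the margin is measured against the path norm.

**Theorem 1.4** (restated as Theorem 5.1). *Consider path-norm regularized training with $D$ hidden layers of unbounded width. If some minimizer has path margin $\gamma$, a $(1+\varepsilon)$-optimal network can be computed in time $n^{O(D^2/\gamma^2)}\mathrm{poly}(L,\log(1/\varepsilon))$.*

### 1.2 Our Techniques

Write $W$ for the first layer and $\theta$ for the other parameters. For fixed $\theta$ and a fixed pattern, the loss is a convex quadratic in $W$. One would like to eliminate $W$ by a formula and then optimize over the few variables $\theta$. But $W$ must satisfy up to $nK$ sign constraints, and these move with $\theta$.

Our main lemma replaces the sign constraints by $O(k/\gamma^2)$ equations, which we call *anchors*. Start from any network of margin $\gamma$. Among the first layers that have no larger loss and agree with it on the anchors, take the one that minimizes a certain quadratic. It has the same activation pattern. The quadratic is built from $2k$ local weight vectors chosen by maximizing a determinant, which makes the lemma insensitive to cancellation between units.

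The new first layer is a rational function of $O(k/\gamma^2+P)$ real variables. Real algebraic geometry in these variables first lists the patterns and then optimizes the loss.

The lemma adapts the progress argument for coresets (Bădoiu & Clarkson, 2003) and the exchange argument for optimal designs (Kiefer & Wolfowitz, 1960; Madan et al., 2019). Eliminating a linear block is variable projection (Golub & Pereyra, 1973). Razenshteyn et al. (2016) combine such an elimination with a polynomial system solver for low-rank approximation.

### 1.3 Other Related Work

The closest work is Anonymous (2026). It also announces extensions to sums of units and to boundedly many points inside the margin. The fixed-pattern problem is convex in both.

Without a margin, Arora et al. (2018) train one hidden layer with exponent $O(kd)$, and Brand et al. (2023) train networks whose hidden units have out-degree one. Myrisiotis (2027) handles every fixed architecture with one ReLU output, with an exponent that counts the first-layer weights. Froese et al. (2022) ask for the parameterized complexity of deeper networks. Chen et al. (2021) learn deep networks in time polynomial in $d$, approximately and under Gaussian inputs. Daniely et al. (2025) use margins at all neurons of a sign network to bound online mistakes.

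Theorem 1.4 builds on the convex programs of Pilanci & Ergen (2020). The deep version of Ergen & Pilanci (2023), for parallel networks, has the rank of the data times a product of widths in its exponent. The path norm is from Neyshabur et al. (2015), and Nakhleh & Nowak (2026) study the associated function spaces. Our pattern count for these networks uses the peeling argument of Golowich et al. (2018).

Theorem 1.3 uses the gadget of Pardalos & Vavasis (1991) in a form close to that of Matsui (1996). Rank-one $\ell^1$ approximation is NP-hard when both dimensions of the matrix grow (Gillis & Vavasis, 2018), whereas we have two outputs.

### 1.4 Discussion

Deep training has two separate costs. Finding the activation pattern costs $k/\gamma^2$ in the exponent. Finding the later weights costs $P$, even though the intended pattern in that reduction is known in advance. Under squared loss the dimension contributes to neither cost.

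These are statements about worst-case complexity. The algorithms are not practical, and they say nothing about gradient descent.

### 1.5 Open Problems

We do not know whether the exponent of Theorem 1.4 is optimal, or whether that theorem has an analogue for weight decay with several hidden layers. The logistic loss is also open for general fixed architectures.

### 1.6 Paper Organization

Section 2 defines the model. Section 3 gives the main algorithm, Section 4 the lower bounds, and Section 5 the result for unbounded width. Appendix A states imported results, and Appendix B contains the proofs.

## 2 PRELIMINARIES

### 2.1 Training a Network

The sample consists of $n\ge2$ rational points $(x_i,y_i)$ with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. Write $\tilde x=(x,1)$, so that $\|\tilde x_i\|\le\sqrt2$. Let $e=(0,\dots,0,1)\in\mathbb R^{d+1}$. The letter $L$ denotes the bit length of the whole input.

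**Definition 2.1.** An *architecture* is a list of $K$ units. Unit $v$ has a preactivation $z_v$. Its output $h_v$ is $\sigma(z_v)$ if it is declared a ReLU and $z_v$ if it is declared linear.

- For $v\le k$ we have $z_v=w_v^\top\tilde x$. The vectors $w_v$ are the rows of a trainable matrix $W\in\mathbb R^{k\times(d+1)}$.
- For $v>k$ we have $z_v=b_v+\sum_{u<v}a_{uv}h_u$. Each coefficient is a given rational number, possibly zero, or a coordinate of a trainable vector $\theta\in\mathbb R^P$.

Designated units form the output vector $f(x)$. For a given rational $\lambda\ge0$, the objective of the *network* $(\theta,W)$ is
$$\widehat L(\theta,W)=\sum_i\|f(x_i)-y_i\|^2+\lambda\left(\|\theta\|^2+\|W\|_F^2\right).$$

### 2.2 The Activation Margin

A *gate vector* is a vector $\pi\in\{0,1\}^K$ equal to $1$ on the linear units. *Freezing* the network at $\pi$ means setting $h_v=\pi_vz_v$. By induction on $v$, the frozen preactivation is $g_{\pi,v}^\top\tilde x$, where
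$$g_{\pi,v}(\theta,W)=W^\top c_{\pi,v}(\theta)+\beta_{\pi,v}(\theta)\,e.\tag{1}$$
Here $c_{\pi,v}\in\mathbb R^k$ and $\beta_{\pi,v}\in\mathbb R$ are polynomials of degree at most $K$. They depend only on the gates before $v$. For $v\le k$, the vector $c_{\pi,v}$ is the $v$-th standard basis vector.

A *pattern* $\Pi$ assigns a gate vector $\pi^{(i)}$ to each sample point. For a *pair* $j=(i,v)$, write
$$g_j=g_{\pi^{(i)},v},\qquad c_j=c_{\pi^{(i)},v},\qquad z_j=g_j^\top\tilde x_i.$$
It is a *ReLU pair* if $v$ is a ReLU. The frozen objective $\widehat L_\Pi(\theta,W)$ is a polynomial. For each $\theta$ it is a nonnegative convex quadratic in $W$.

A network *conforms* to $\Pi$ if every ReLU pair has $z_j\ge0$ when its gate is $1$ and $z_j\le0$ when its gate is $0$. In that case the true and frozen networks agree on the sample, by induction on $v$, and so $\widehat L=\widehat L_\Pi$. The *activation pattern* of a network sets a ReLU's gate to $1$ exactly when its true preactivation is positive.

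**Definition 2.2.** Let $\gamma\in(0,1]$, and freeze a network at its activation pattern. A ReLU pair is *$\gamma$-separated* if $z_j\ne0$ and $|z_j|\ge\gamma\|g_j\|$. The network has *margin $\gamma$ up to $q$ exceptions* if all but at most $q$ ReLU pairs are $\gamma$-separated. When $q=0$ we say that it has *margin $\gamma$*.

For one unit this is the definition of Anonymous (2026). To see its geometric meaning, suppose that no ReLU's preactivation vanishes within distance $r\le1$ of $x_i$, and write $g_j=(w,b)$. Then $|z_j|\ge r\|w\|$ and $|b|\le|z_j|+\|w\|$, so $\|g_j\|\le3|z_j|/r$.

Let $E$ be the span of $e,\tilde x_1,\dots,\tilde x_n$. By (1), projecting the rows of $W$ onto $E$ projects each $g_j$ onto $E$. This preserves every preactivation on the sample and increases no norm. We therefore take $W\in E^k$ throughout, written in at most $k(n+1)$ coordinates with respect to a rational basis.

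## 3 TRAINING ANY ARCHITECTURE AT A LARGE MARGIN

### 3.1 A Few Anchors Control Every Preactivation

The first lemma assumes no margin.

**Lemma 3.1** (proved in Appendix B). *Fix $\theta$, a pattern, a closed convex set $C\subseteq E^k$, a point $W^\star\in C$ and $\eta>0$. Put $\rho_j=\|g_j(W^\star)\|$, or $\rho_j=1$ if that norm is zero. There are a list $B$ of $2k$ pairs and a set $J$ of at most $4k/\eta^2$ pairs with the following properties. The quadratic*
$$R(W)=\sum_{j\in B}\|g_j(W)\|^2/\rho_j^2$$
*is strictly convex. Its minimizer $W^\circ$ over $\{W\in C: z_j(W)=z_j(W^\star)\text{ for }j\in J\}$ satisfies*
$$|z_j(W^\circ)-z_j(W^\star)|<\eta\rho_j\qquad\text{for every pair }j.$$

Minimizers of this kind are given by formulas in few variables.

**Lemma 3.2** (proved in Appendix B). *Fix a pattern $\Pi$, a list $B$ of $2k$ pairs and sets $J,J_0$ of pairs. Let $F$ be $0$ or $\widehat L_\Pi$. Consider the problem*
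$$\min_{W\in E^k}\ \sum_{j\in B}\mu_j\|g_j\|^2\quad\text{subject to}\quad z_j=\alpha_j\ (j\in J),\quad z_j=0\ (j\in J_0),\quad F\le\tau.\tag{2}$$
*There are $O(kn)$ rational maps $p/\Delta$ in the variables $\theta,\mu,\alpha$ and one more variable $\nu$, of degree $\mathrm{poly}(n,K)$, with the following property. Whenever (2) is feasible, its objective is strictly convex and its equations are linearly independent, its solution equals $p/\Delta$ for one of the maps and some $\nu$, with $\Delta\ne0$.*

*The maps are computable in time $(nK)^{O(P+k+|J|)}\mathrm{poly}(L)$. For $F=0$ they depend on $\Pi$ only through the gate vectors of the points occurring in $B$, $J$ and $J_0$.*

### 3.2 Enumerating the Patterns and Locating the Exceptions

Write
$$\mathcal T=2^{O(Kq)}(2^Kn)^{O(k/\gamma^2+P)}\mathrm{poly}(L).$$
Guessing the exceptional pairs directly would put $q$ in the exponent of $n$. Instead, we find the ones that matter by sorting the approximate preactivations of Lemma 3.1.

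**Lemma 3.3** (proved in Appendix B). *In time $\mathcal T$ one can list entries $(\Pi,X)$, each consisting of a pattern and a set of at most $q$ ReLU pairs, with the following property. For every network of margin $\gamma$ up to $q$ exceptions, there is an entry in which $\Pi$ is its activation pattern and every ReLU pair outside $X$ is $\gamma/4$-separated.*

### 3.3 The Algorithm and Its Analysis

**Algorithm 1.** Large-margin training of a network.

1. List the entries $(\Pi,X)$ of Lemma 3.3.
2. For each entry, range over all lists $B$ of $2k$ pairs, all sets $J$ of at most $64k/\gamma^2$ pairs and all $J_0\subseteq X$. Compute the maps $p/\Delta$ of Lemma 3.2 for $F=\widehat L_\Pi$.
3. For each map, form the *candidate set* of all $(\theta,\mu,\alpha,\nu,\phi)$ such that $\Delta\ne0$, the network $(\theta,p/\Delta)$ conforms to $\Pi$, and $\phi=\widehat L_\Pi(\theta,p/\Delta)$.
4. Given a threshold $\tau$, search the candidate sets for a point with $\phi\le\tau$. Without a threshold, minimize $\phi$ on each set and keep the least minimum that is attained. Return the corresponding network.

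**Theorem 3.4** (restatement of Theorem 1.1; proved in Appendix B). *Given an architecture, a sample, $\lambda$, a rational $\gamma\in(0,1]$ and an integer $q\ge0$, Algorithm 1 runs in time $\mathcal T$. Its output weights are exactly represented real algebraic numbers.*

*(i) Given a rational $\tau$, it returns a network with $\widehat L\le\tau$, or correctly reports that no network of margin $\gamma$ up to $q$ exceptions has $\widehat L\le\tau$.*

*(ii) If some global minimizer of $\widehat L$ has margin $\gamma$ up to $q$ exceptions, it returns a global minimizer.*

Part (i) needs no promise about the optimum.

## 4 LOWER BOUNDS

In *$t$-SUM*, one is given $t$ lists of $N$ integers and must decide whether some choice of one number per list sums to zero.

**Theorem 4.1** (restatement of Theorem 1.2; proved in Appendix B). *Let $r,s\ge1$ be integers, and consider either of the following fully connected architectures with one linear output.*

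*(a) One hidden layer of $2r$ ReLUs and no output bias. Put $t=rs$ and $\gamma=1/(8\sqrt{s+17})$.*

*(b) Two hidden layers of $3(r+1)$ and $4(r+1)$ ReLUs. Put $t=r^2$ and $\gamma=1/12$.*

*An instance of $t$-SUM can be mapped to a sample in time $2^{O(r)}$ times a polynomial in its length. For a yes-instance, some network of margin $\gamma$ fits the sample exactly. For a no-instance, no network of the architecture does.*

Suppose an algorithm met guarantee (i) of Theorem 3.4 in time
$$\varphi(K,\gamma)\,L^{o(k/\gamma^2)+O(P)}\qquad\text{or}\qquad\varphi(K,\gamma)\,L^{O(k/\gamma^2)+o(P)}.$$
By (a) with $s\to\infty$, or by (b), it would solve $t$-SUM with exponent $o(t)$. This would refute the $t$-SUM conjecture and also the Exponential Time Hypothesis (Appendix A). Myrisiotis (2027) notes a reported refutation of the latter hypothesis, so we emphasize that the $t$-SUM conjecture alone suffices.

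The reductions also prove W[1]-hardness in $1/\gamma$ for two hidden units, and in the width at constant margin. Since the yes-instances have zero loss, the bounds apply to every multiplicative approximation.

**Theorem 4.2** (restatement of Theorem 1.3; proved in Appendix B). *Consider the networks $f(x)=(a_1,a_2)\,\sigma(w^\top x+b)$ under the loss $\sum_i\|f(x_i)-y_i\|_1$. Given a sample and $\tau$, it is NP-hard to distinguish the case that some optimal network has margin $1/3$ and loss $\tau$ from the case that every network has loss greater than $\tau$.*

## 5 NETWORKS OF UNBOUNDED WIDTH

A *depth-$D$ network* has $D$ layers of ReLUs, of any finite widths, followed by one linear output. A first-layer unit has $z_v=w_v^\top\tilde x$ and path norm $\mathrm{pn}(v)=\|w_v\|$. A later unit has
$$z_v=\sum_ua_{uv}h_u,\qquad \mathrm{pn}(v)=\sum_u|a_{uv}|\,\mathrm{pn}(u),$$
where $u$ ranges over the preceding layer. Biases are supplied by constant units. Write $\mathrm{pn}(f)$ for the path norm of the output.

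The network has *path margin* $\gamma$ if $|z_v(x_i)|\ge\gamma\,\mathrm{pn}(v)$ for all ReLUs $v$ and all $i$. In the first layer this is the earlier margin. In later layers it measures $z_v$ against an upper bound on $\|g_j\|$. Nothing is required of the output unit.

**Theorem 5.1** (restatement of Theorem 1.4; proved in Appendix B). *Given $D$ and rational $\lambda\ge0$ and $\gamma,\varepsilon\in(0,1]$, one can compute in time $n^{O(D^2/\gamma^2)}\mathrm{poly}(L,\log(1/\varepsilon))$ a depth-$D$ network $\hat f$ of path margin $\gamma/(1+\varepsilon)$ such that*
$$\sum_i(\hat f(x_i)-y_i)^2+\lambda\,\mathrm{pn}(\hat f)\ \le\ \sum_i(f(x_i)-y_i)^2+(1+\varepsilon)\lambda\,\mathrm{pn}(f)$$
*for every depth-$D$ network $f$ of path margin $\gamma$, whatever its widths.*

## REFERENCES

A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. *ESA*, 2014.

M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃R-complete. *NeurIPS*, 2021.

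Anonymous. Margin, not dimension, governs the complexity of training a ReLU. Under review at ICLR 2027, 2026.

R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

M. Bădoiu, K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

C. Brand, R. Ganian, M. Rocton. New complexity-theoretic frontiers of tractability for neural network training. *NeurIPS*, 2023.

S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

A. Daniely, I. Mehalel, E. Mossel. Online learning of neural networks. *NeurIPS*, 2025.

T. Ergen, M. Pilanci. Path regularization: A convexity and sparsity inducing regularization for parallel ReLU networks. *NeurIPS*, 2023.

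V. Froese, C. Hertrich, R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 2022.

M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

N. Gillis, S. Vavasis. On the complexity of robust PCA and ℓ1-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.

S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

B. Kocuk. Rational polyhedral outer-approximations of the second-order cone. *Discrete Optim.*, 2021.

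M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 1996.

D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320, 2027.

J. Nakhleh, R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1991.

M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

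M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

I. Razenshteyn, Z. Song, D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

## A RESULTS IMPORTED FROM THE LITERATURE

**Theorem A.1** (Basu et al., 2006, Chapters 13 and 14). *Take $s$ integer polynomials in $m$ variables, of degree at most $\delta\ge2$ and with coefficients of at most $\ell$ bits. Each of the following takes time $(s\delta)^{O(m)}\mathrm{poly}(\ell)$:*

- *listing the sign vectors that the polynomials realize on $\mathbb R^m$;*
- *finding a point of a set given by a conjunction of conditions on their signs, or reporting that the set is empty;*
- *deciding whether a coordinate attains a minimum on such a set, and finding a minimizer if it does.*

*Points are returned as real univariate representations.*

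**Theorem A.2.** *The $t$-SUM problem is W[1]-hard in $t$ (see Abboud et al., 2014). Under the Exponential Time Hypothesis it has no algorithm with exponent $o(t)$, even on integers of $O(t\log N)$ bits (Pătraşcu & Williams, 2010). Deciding whether a system of equations $v_a+v_b+v_c=1$ has a $0/1$ solution is NP-complete (Garey & Johnson, 1979, problem LO4).*

The $t$-SUM conjecture states that for fixed $t\ge3$ and $\varepsilon>0$, no algorithm solves $t$-SUM on integers of $O(t\log N)$ bits in time $O(N^{\lceil t/2\rceil-\varepsilon})$.

**Theorem A.3.**

*(i) (Ledoux & Talagrand, 1991, (4.20)). For bounded $Z\subset\mathbb R^m$, independent uniform signs $\epsilon_i$ and convex increasing $G$,*
$$\mathbb E\,G\Big(\sup_{z\in Z}\sum_i\epsilon_i\sigma(z_i)\Big)\le\mathbb E\,G\Big(\sup_{z\in Z}\sum_i\epsilon_iz_i\Big).$$

*(ii) (Sauer, 1972). A subset of $\{\pm1\}^n$ that shatters no more than $m$ coordinates has at most $(n+1)^m$ elements.*

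*(iii) (Ben-Tal & Nemirovski, 2001; Kocuk, 2021; after rescaling). In time $\mathrm{poly}(d,\log(1/\varepsilon))$ one can describe a projection $\mathcal L$ of a rational polyhedral cone with*
$$\{(w,r):(1+\varepsilon)\|w\|\le r\}\subseteq\mathcal L\subseteq\{(w,r):\|w\|\le r\}\subset\mathbb R^{d+1}\times\mathbb R.$$

*(iv) (Kozlov et al., 1980). Rational convex quadratic programs over polyhedra are exactly solvable in polynomial time.*

## B OMITTED PROOFS

### B.1 The Main Algorithm

**Proof of Lemma 3.1.** *Choosing $B$.* Put $a_j=c_j/\rho_j$. These vectors span $\mathbb R^k$, because the first-layer units contribute multiples of the standard basis. Choose a list $B$ of $2k$ pairs, with repetitions allowed, that maximizes the determinant of $M=\sum_{j\in B}a_ja_j^\top$. Then $M$ is positive definite.

Write $\ell_j=a_j^\top M^{-1}a_j$. Since $\sum_{j\in B}\ell_j=k$, some $u\in B$ has $\ell_u\le1/2$. Replacing $u$ by any pair $j$ cannot increase the determinant, so
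$$1\ge\frac{\det(M-a_ua_u^\top+a_ja_j^\top)}{\det M}=(1-\ell_u)(1+\ell_j)+(a_u^\top M^{-1}a_j)^2\ge\frac{1+\ell_j}2.$$
Hence $\ell_j\le1$ for every pair $j$.

By (1), the quadratic part of $R$ is $\|W\|_M^2:=\mathrm{tr}(W^\top MW)$, so $R$ is strictly convex. For every pair $j=(i,v)$, the Cauchy–Schwarz inequality gives
$$|z_j(W)-z_j(W')|=\rho_j\,|a_j^\top(W-W')\tilde x_i|\le\rho_j\sqrt{\ell_j}\,\|W-W'\|_M\|\tilde x_i\|\le\sqrt2\,\rho_j\|W-W'\|_M.\tag{3}$$

*Choosing $J$.* Start with $C_0=C$, and let $W_m$ minimize $R$ over $C_m$. If some pair has $|z_j(W_m)-z_j(W^\star)|\ge\eta\rho_j$, add it to $J$ and put
$$C_{m+1}=\{W\in C_m:z_j(W)=z_j(W^\star)\}.$$
Otherwise stop. Every $C_m$ is closed and convex and contains $W^\star$. Thus $W_m$ exists, and $0\le R(W_m)\le R(W^\star)\le2k$.

A step moves $z_j$ by at least $\eta\rho_j$, so (3) gives $\|W_{m+1}-W_m\|_M^2\ge\eta^2/2$. Since $W_{m+1}\in C_m$, optimality gives $\langle\nabla R(W_m),W_{m+1}-W_m\rangle\ge0$. Expanding the quadratic $R$ at $W_m$ now yields
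$$R(W_{m+1})\ge R(W_m)+\eta^2/2.$$
The process therefore stops within $4k/\eta^2$ steps. The stopping condition is the claim. ∎

**Proof of Lemma 3.2.** We may assume $|J|+|J_0|\le k(n+1)$, since otherwise the equations are never independent. Let $R$ be the objective of (2), and let $\mathcal A$ be the affine space cut out by its equations.

The Lagrange conditions for minimizing $R+\nu F$ over $\mathcal A$ form a square linear system of size $O(kn)$. Its entries are polynomials of degree $O(K)$ in $(\theta,\mu,\alpha,\nu)$. Let $\Delta$ be its determinant, and let $p$ be the vector of Cramer numerators for $W$. Expand
$$\Delta=\sum_m\Delta_m\nu^m,\qquad p=\sum_mp_m\nu^m.$$
The maps are $p/\Delta$ and all $p_m/\Delta_m$, omitting those whose denominator is identically zero. Interpolation computes them within the stated time. For $F=0$, the system involves only the pairs in $B$, $J$ and $J_0$.

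Fix $\theta,\mu,\alpha,\tau$ as in the statement, and let $W^\circ$ solve (2). Strict convexity and independence make the system nonsingular for every $\nu\ge0$. Call its solution $W(\nu)$. A nonnegative quadratic attains its minimum on $\mathcal A$, and there are two cases.

*Case $\min_{\mathcal A}F<\tau$.* Slater's condition holds, so the constraint $F\le\tau$ has a multiplier $\nu\ge0$, and $W^\circ=W(\nu)$.

*Case $\min_{\mathcal A}F=\tau$.* For $\nu>0$ we have
$$R(W(\nu))+\nu F(W(\nu))\le R(W^\circ)+\nu\tau,\qquad F(W(\nu))\ge\tau.$$
Hence $R(W(\nu))\le R(W^\circ)$, so $W(\nu)$ is bounded. Since $R$ is bounded below, also $F(W(\nu))\to\tau$ as $\nu\to\infty$. Every limit point therefore solves (2), and $W(\nu)\to W^\circ$. Let $m$ be the largest index with $\Delta_m(\theta,\mu,\alpha)\ne0$. The limit of $p/\Delta$ is finite, so it equals $p_m/\Delta_m$. ∎

**Proof of Lemma 3.3.** *The enumeration.* A *name* specifies a list $B$ of $2k$ pairs, a set $J$ of at most $64k/\gamma^2$ pairs, and a gate vector for each sample point occurring in them. There are $(2^Kn)^{O(k/\gamma^2)}$ names.

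For each name, take each map $p/\Delta$ of Lemma 3.2 with $F=0$ and $J_0=\emptyset$. By (1),
$$Z_{i,v,\pi}=\Delta\cdot g_{\pi,v}(\theta,p/\Delta)^\top\tilde x_i$$
is a polynomial. Use Theorem A.1 to list the sign vectors of the family consisting of $\Delta$, all $Z_{i,v,\pi}$ and all $Z_{i,v,\pi}^2-Z_{i',v,\pi}^2$. This family has $(2^Kn)^{O(1)}$ members, of degree $\mathrm{poly}(n,K)$, in $O(k/\gamma^2+P)$ variables.

A *class* is a ReLU $v$ together with gates for the units before $v$. There are fewer than $2^K$ classes. A *guess* is a multiset of at most $q$ classes together with $q$ bits. There are at most $2^{(K+1)q}$ guesses.

For each sign vector with $\Delta\ne0$ and each guess, build an entry by processing the ReLUs $v$ in order. Group the sample points by the gates already assigned before $v$. Each group belongs to one class and so determines polynomials $Z_{i,v,\pi}$. Suppose that this class occurs $m$ times in the guess.

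- For the $m$ points of the group with smallest $|Z_{i,v,\pi}|$, put $(i,v)$ in $X$ and read its gate from the next unused bit. Break ties by index, and discard the guess if the group is too small.
- Give every other point gate $1$ exactly when $Z_{i,v,\pi}/\Delta>0$.

The sign vector determines all of these comparisons. The total time is $\mathcal T$.

*Completeness.* Let $(\theta^\star,W^\star)$ have margin $\gamma$ up to $q$ exceptions, and let $\Pi$ be its activation pattern. Apply Lemma 3.1 with $C=E^k$ and $\eta=\gamma/4$. By Lemma 3.2, the resulting $W^\circ$ is a value of a map belonging to some name, at
$$\theta=\theta^\star,\qquad\mu_j=\rho_j^{-2},\qquad\alpha_j=z_j(W^\star).$$
Take the sign vector at that point.

Let $X$ be the set of ReLU pairs with $|z_j(W^\circ)|<\gamma\rho_j/2$. A pair in $X$ has $|z_j(W^\star)|<3\gamma\rho_j/4$. It is therefore an exception if $g_j(W^\star)\ne0$, and a pair with $g_j(W^\star)=0$ is an exception by definition. Thus $|X|\le q$.

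A ReLU pair outside $X$ has $|z_j(W^\star)|>\gamma\rho_j/4$, and $z_j(W^\star)$ has the sign of $z_j(W^\circ)$. In particular, the pair is $\gamma/4$-separated.

Take the guess that records the classes and the true gates of the pairs in $X$. Assume inductively that the gates before $v$ were assigned correctly. Within a group we then have $Z_{i,v,\pi}/\Delta=z_j(W^\circ)$, and $\rho_j$ is constant because $g_j$ depends only on the class. The members of $X$ in the group are therefore exactly those with the smallest values of $|Z_{i,v,\pi}|$. So the gates at $v$ are correct too, and the entry produced is $(\Pi,X)$. ∎

**Proof of Theorem 3.4.** *Soundness.* A point of a candidate set gives a network that conforms to $\Pi$. Its true objective is therefore $\phi$.

*Completeness.* Let $(\theta^\star,W^\star)$ have margin $\gamma$ up to $q$ exceptions and objective $\tau^\star$. We show that some candidate set has a point with $\phi\le\tau^\star$.

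Take the entry $(\Pi,X)$ of Lemma 3.3, and fix $\theta=\theta^\star$. Let $C$ consist of those $W\in E^k$ that satisfy $\widehat L_\Pi(\theta^\star,W)\le\tau^\star$ and the weak sign constraints of $\Pi$ on the pairs in $X$. This set is closed and convex, and it contains $W^\star$.

Apply Lemma 3.1 with $\eta=\gamma/4$ to obtain $B$, $J$ and $W^\circ$. Each ReLU pair outside $X$ is $\gamma/4$-separated at $W^\star$, so it keeps its sign at $W^\circ$. The pairs in $X$ satisfy their constraints because $W^\circ\in C$. Hence $(\theta^\star,W^\circ)$ conforms to $\Pi$ and has objective at most $\tau^\star$.

Let $J_0=\{j\in X:z_j(W^\circ)=0\}$. The other sign constraints are slack at $W^\circ$, so by convexity deleting them does not change the minimizer of $R$. Tightening the constraints in $J_0$ to equations does not change it either. Thus $W^\circ$ solves (2) with $F=\widehat L_\Pi$ and $\tau=\tau^\star$. Delete redundant equations from $J$ and $J_0$. Lemma 3.2 now shows that $W^\circ$ is a value of one of the maps in Step 2.

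*Conclusion.* Soundness and completeness give (i). In case (ii), some candidate set has a point at which $\phi$ is the global minimum, and no set has a smaller value. That minimum is attained, so Step 4 returns a global minimizer.

*Running time.* Each entry gives $2^q(nK)^{O(k/\gamma^2)}$ candidate sets. After multiplication by $\Delta^2$, each set is defined by $O(nK)$ polynomials of degree $\mathrm{poly}(n,K)$ in $O(k/\gamma^2+P)$ variables, with coefficients of $\mathrm{poly}(L)$ bits. Theorem A.1 gives total time $\mathcal T$. The algebraic minima are compared in time polynomial in their representations. ∎

### B.2 The Reductions from t-SUM

Both reductions use one device. Let $Z$ be a rational affine subspace of dimension $p\ge1$, with a point $x_0$ and a basis $u_1,\dots,u_p$ of its direction space. A *probe* of $Z$ near $x_0$ consists of the points
$$x_0+\delta\sum_{l=1}^p i^l u_l,\qquad i=1,\dots,p2^K+1,$$
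for a small rational $\delta>0$, labeled by an affine function.

Any $p+1$ of these points are affinely independent, by the Vandermonde determinant. In any network, some $p+1$ of them share a gate vector. So *if a network fits a probe, then its output, frozen at the gate vector of some probe point, equals the labeling function on all of $Z$.*

Index the numbers of the $t$-SUM instance by $V=[t]\times[N]$, and scale them to a vector $a\in\mathbb Q^V$ with $\|a\|_1\le1$. A solution is a vector $z\in\{0,1\}^V$ with
$$\sum_iz_{g,i}=1\ \text{ for each list }g,\qquad a^\top z=0.\tag{4}$$
We may assume that (4) has a real solution. To ensure this, first append to each list one positive number too large to be used.

**Proof of Theorem 4.1(a).** Divide the lists into $r$ blocks of $s$ lists, with index sets $V_1,\dots,V_r$. Write $a^{(l)}$ and $z^{(l)}$ for restrictions to $V_l$, extended by zero. Inputs have the form $(\xi,\zeta)$, with $\xi\in\mathbb R^{2r}$ and $\zeta\in\mathbb R^V\times\mathbb R^{r-1}$. Call the last $r-1$ basis vectors $\omega_1,\dots,\omega_{r-1}$, and put $\omega_0=\omega_r=0$. The sample has six parts.

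1. For each $S\subseteq[2r]$ of size one or two, a probe of $\{\zeta=0\}$ within $1/2$ of $(2\cdot\mathbf 1_S,0)$, labeled by $\sum_{j\in S}(\xi_j-1)$.
2. For each standard basis vector $u$ of the $\zeta$-space, the points $(0,\pm2u)$ with label $0$.
3. For $v\in V_l$, the point $(2e_l+\frac78e_{r+l},\,e_v)$ with label $1$, and the point $(2e_l+\frac98e_{r+l},\,-e_v)$ with label $\frac98$.
4. For each list $g$ in block $l$, the point $(2e_l,\frac1N\sum_ie_{g,i})$ with label $1-\frac1{8N}$.
5. For $l\le r$, the point $(2e_l,\frac13(a^{(l)}+\omega_{l-1}+\omega_l))$ with label $1$.
6. For $l<r$, the point $(2e_l+2e_{l+1},\,\omega_l)$ with label $2$.

Finally, divide all inputs by $4$, which puts them in the unit ball. We compute in the unscaled coordinates.

*Completeness.* Given a solution $z$, put $p_l=\sum_{m\le l}a^\top z^{(m)}$. Then $p_0=p_r=0$ and $|p_l|\le1$. Use the network
$$f(\xi,\zeta)=\sum_{j=1}^{2r}\sigma(\xi_j-1+u_j^\top\zeta),\tag{5}$$
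where, for $l\le r$,
$$u_l=\tfrac18\big(-z^{(l)}-p_{l-1}\omega_{l-1}+p_l\omega_l\big),\qquad u_{r+l}=\tfrac14z^{(l)}.$$
Substitution verifies all labels. In part 3, unit $r+l$ has preactivation $\pm1/8$. Every other preactivation has absolute value at least $1/2$. After scaling, each lifted weight vector has squared norm at most $s+17$, which gives the margin.

*Soundness.* Suppose that $\sum_j\alpha_j\sigma(\ell_j)$ fits the sample, where the $\ell_j$ are affine. Let $H_j$ be the restriction of $\alpha_j\ell_j$ to $\{\zeta=0\}$. Each probe gives a set $A_S$, consisting of the units that fire at one of its points, with
$$\sum_{j\in A_S}H_j=\sum_{j\in S}(\xi_j-1).$$
The $2r$ functions $\xi_j-1$ are linearly independent and lie in the span of the $H_j$. So the $H_j$ are independent as well. Comparing coefficients gives
$$\mathbf 1_{A_{\{j,j'\}}}=\mathbf 1_{A_{\{j\}}}+\mathbf 1_{A_{\{j'\}}}.$$
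The $2r$ nonempty sets $A_{\{j\}}$ are thus disjoint, and hence singletons. After renumbering, $H_j=\xi_j-1$. Unit $j$ fires at a point with $\xi_j>1$, so $\alpha_j>0$. The network therefore has the form (5) for some vectors $u_j$.

Part 2 gives $\|u_j\|_\infty\le1/2$. In parts 3–6 we have $\|\zeta\|_1\le1$, so unit $j$ is off when $\xi_j=0$ and on when $\xi_j=2$.

For $v\in V_l$, put $y=u_{r+l,v}-1/8$. Part 3 says
$$u_{l,v}+\sigma(y)=0,\qquad -u_{l,v}+\sigma(-y)=1/8.$$
Adding gives $|y|=1/8$, so $z_v:=-8u_{l,v}$ lies in $\{0,1\}$. Part 4 gives $\sum_iz_{g,i}=1$. Now sum the equations of part 5 over $l$. By part 6 the terms involving the $\omega_l$ cancel, leaving $a^\top z=0$. ∎

**Proof of Theorem 4.1(b).** *A subspace problem.* Put $m=r+1$, and index the lists by $(j,l)\in[r]^2$. Let $Y=\mathbb R^m\otimes(\mathbb R\times\mathbb R^V)$, with elements $y=(y_0,\dots,y_r)$. Write $\hat z=(1,z)$. Consider these $2m$ nonempty affine subspaces of $Y$:

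- for $l=0,\dots,r$, the set $\{e_l\otimes\hat z:z\in\mathbb R^V\}$;
- the set $\{\mathbf 1\otimes\hat z: z\in\mathbb R^V\text{ satisfies (4)}\}$;
- for $j\in[r]$, the set of $y$ such that $y_0$ has first coordinate $1$ and $(y_l)_{(j,l),i}=i\,(y_0)_{(j,l),i}$ for all $l\in[r]$ and $i\in[N]$.

We claim that a linear subspace $U$ of dimension at most $m$ meets all of them exactly when the instance has a solution.

Given a solution $z$ that chooses index $i_{jl}$ from list $(j,l)$, take $U=\mathbb R^m\otimes\hat z$. It meets the sets at $e_l\otimes\hat z$, at $\mathbf 1\otimes\hat z$ and at $(1,i_{j1},\dots,i_{jr})\otimes\hat z$. These points have norm at most $m^2N$.

Conversely, the first $m$ sets give independent vectors $e_l\otimes\hat z_l$, which must span $U$. The next set forces all $z_l$ to equal one real solution $z$ of (4). For each $j$, the last family then gives numbers $\vartheta_{jl}$ with
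$$(\vartheta_{jl}-i)\,z_{(j,l),i}=0\qquad\text{for all }i.$$
Each list thus has at most one nonzero entry, and (4) makes that entry $1$. This proves the claim.

*The sample.* Scale the subspaces by $1/(m^2N)$. Write them as $A_c=y_c^0+Z_c^\perp$ for $c\in[2m]$, with rational points $y_c^0$ and linear subspaces $Z_c$. Inputs are $(\xi,\zeta)\in\mathbb R^{2m}\times Y$. For each $c$, use two probes:

- a probe of $\{e_c\}\times Z_c$ within $1/8$ of $(e_c,0)$, labeled by $\frac12+\langle y_c^0,\zeta\rangle$;
- a probe of the whole space within $1/8$ of $(-e_c,0)$, labeled by $-\xi_c-\frac12$.

Finally, divide all inputs by $2$. We again compute in the unscaled coordinates.

*Completeness.* Take $y_c\in U\cap A_c$ with $\|y_c\|\le1$. The first layer consists of the $2m$ units $\sigma(2+\xi_c)$ and the $m$ units $\sigma(2+u^\top\zeta)$, where $u$ ranges over an orthonormal basis of $U$. These all fire on the sample. The second layer can therefore compute the $4m$ units
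$$\sigma\big(\xi_c-\tfrac12+y_c^\top\zeta\big)\qquad\text{and}\qquad\sigma\big(-\xi_c-\tfrac12\big).$$
Their sum fits the sample. Every ReLU's preactivation has absolute value at least $1/4$, and after scaling its local weight vector has norm at most $3$. The margin is at least $1/12$.

*Soundness.* Suppose that a network fits the sample. By (1), the gradient of every frozen output lies in the span $G$ of the first-layer weights, and $\dim G\le3m$. The probes of the second kind show that $G$ contains all $2m$ vectors $(e_c,0)$. The projection $U$ of $G$ to $Y$ therefore has dimension at most $m$.

The $c$-th probe of the first kind gives a vector $y\in U$ with $y-y_c^0\perp Z_c$. Hence $U$ meets every $A_c$, and the instance has a solution. ∎

### B.3 Absolute Loss

**Proof of Theorem 4.2.** Start from a system of equations $v_a+v_b+v_c=1$ in $p$ Boolean variables.

*A polyhedron.* Add variables $v_{ij}$ for $i<j$. Let $Q$ be the polyhedron given by
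$$0\le v_i\le1,\qquad v_{ij}\ge0,\qquad v_{ij}\ge v_i+v_j-1.$$
Put $\kappa=1/(8p)$ and $\beta_i=\kappa\,9^{i-p-1}$. Define vectors $s$ and $\Lambda$ by
$$s^\top v=\sum_i\beta_iv_i,\qquad\Lambda^\top v=\sum_i\beta_i^2v_i+2\sum_{i<j}\beta_i\beta_jv_{ij}.$$
Both have $\ell^1$ norm at most $\kappa/8$.

On $Q$ we have $v_{ij}-v_iv_j\ge-\min\{v_j,1-v_j\}\ge-2v_j(1-v_j)$. Since $\sum_{i<j}\beta_i\le\beta_j/8$, it follows that
$$\Gamma(v):=\Lambda^\top v-(s^\top v)^2\ge\tfrac12\sum_j\beta_j^2v_j(1-v_j)\qquad\text{on }Q.\tag{6}$$
Moreover, $\Gamma(v)=0$ when the $v_i$ are Boolean and $v_{ij}=v_iv_j$.

Substitute $v=w/T$, where $T=1+s^\top w>0$. Direct expansion gives
$$1+(\Lambda-s)^\top w-1/T=T\,\Gamma(v).\tag{7}$$
Each constraint of $Q$ has the form $\alpha^\top v\ge c$, with $c\in\{0,\pm1\}$ and $\|\alpha\|\le\sqrt3$. It becomes $(\alpha-cs)^\top w\ge c$. The given equations transform in the same way.

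*The sample.* A *requirement* $(x,I_1,I_2)$ consists of an input and two intervals. Its cost is $\mathrm{dist}(f_1(x),I_1)+\mathrm{dist}(f_2(x),I_2)$. Represent it by two copies of $x$, one labeled with the left endpoints and one with the right endpoints. Their absolute loss is a constant plus twice the cost.

Include $M$ copies of each *hard* requirement, where $M=O(p)$ is fixed below:

- $(0,\{1\},[0,4])$, $(s,[\frac12,2],\{1\})$ and $(\Lambda-s,[\frac12,2],[0,4])$;
- $(\kappa(\alpha-cs),[1+\kappa c,2],[0,4])$ for each inequality;
- $(\kappa(\alpha-cs),\{1+\kappa c\},[0,4])$ for each equation.

Include one copy of each *soft* requirement, $(0,[0,4],\{4\})$ and $(\Lambda-s,\{0\},[0,4])$. Let $\tau$ be the loss that corresponds to total cost $4$. All inputs have norm at most $2\kappa=1/(4p)$, and we multiply them by $4p$ at the end.

*Completeness.* Given a Boolean solution, put $v_{ij}=v_iv_j$ and
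$$w=v/(1-s^\top v),\qquad b=a_1=1,\qquad a_2=1/T.$$
Then $\|w\|\le2p$, so every preactivation lies in $[\frac12,\frac32]$. The hard requirements cost nothing. By (7), the soft ones cost $4+T\Gamma(v)=4$. After scaling, $\|w\|\le1/2$, so the margin is at least $\frac12/\sqrt{5/4}>\frac13$.

*Soundness.* Suppose that a network has total cost at most $4$. Let $\delta$ be the largest cost of a hard requirement. Taking $M\ge400/\kappa$ ensures $\delta\le\kappa/100$.

The first output is then positive at every input. So $a_1>0$ and the unit fires on the whole sample. Rescale so that $a_1=1$. With $T=1+s^\top w$, the first two hard requirements give
$$|b-1|\le\delta,\qquad T\in[\tfrac13,3],\qquad a_2b=1/T+O(\delta).$$
Here and below, the implied constants are absolute.

The vector $v=w/T$ violates each inequality and equation by at most $6\delta/\kappa$. Clipping the $v_i$ and raising the $v_{ij}$ moves it into $Q$ and changes each coordinate by $O(\delta/\kappa)$. Hence (6) gives $\Gamma(v)\ge-O(\delta/\kappa)$. By (7), the soft requirements cost at least
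$$(4-a_2b)+\big(b+(\Lambda-s)^\top w\big)\ge4+T\Gamma(v)-O(\delta)\ge4-C\delta/\kappa$$
for an absolute constant $C$.

Choose $M>C/\kappa$ as well. The total cost is at least $4+(M-C/\kappa)\delta$, so $\delta=0$ and the cost is exactly $4$. In particular, the network from the completeness part is optimal. Now $v$ lies in $Q$, satisfies the equations and has $\Gamma(v)\le0$. By (6), it gives a Boolean solution. ∎

### B.4 Unbounded Width

**Proof of Theorem 5.1.** Put $\gamma'=\gamma/(1+\varepsilon)$, and let $\tilde X$ have rows $\tilde x_i^\top$. With $\mathcal L$ from Theorem A.3(iii), define convex cones in $\mathbb R^n\times\mathbb R$ by
$$\begin{aligned}\mathcal K_1&=\{(\tilde Xw,r):(w,r)\in\mathcal L\},\\ \mathcal K_l(\chi)&=\{(z,r)\in\mathcal K_l:\chi_iz_i\ge\gamma'r\text{ for all }i\}\qquad(\chi\in\{\pm1\}^n),\\ \mathcal K_{l+1}&=\sum_\chi\sum_{a=\pm1}\{(a\,\sigma(z),r):(z,r)\in\mathcal K_l(\chi)\}.\end{aligned}$$
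The sums are Minkowski sums. By induction, $\|z\|_\infty\le\sqrt2\,r$ on every cone. In particular $r\ge0$, so $\sigma$ acts linearly on $\mathcal K_l(\chi)$.

*The cones describe networks.* Regard the output as layer $D+1$. Two statements follow by induction on $l$.

First, each $(z,r)\in\mathcal K_l$ is realized by a unit in layer $l$ with preactivations $z$ and path norm at most $r$, all of whose predecessors have path margin $\gamma'$. Use one predecessor for each summand.

Second, if a unit $v$ in layer $l$ has preactivations $z$ and all its predecessors have path margin $\gamma$, then $(z,(1+\varepsilon)\mathrm{pn}(v))\in\mathcal K_l$. Indeed, the point associated with each immediate predecessor lies in some $\mathcal K_{l-1}(\chi)$, and $\mathcal K_l$ is a convex cone.

It therefore suffices to minimize $\|z-y\|^2+\lambda r$ over $\mathcal K_{D+1}$.

*Few summands are nonzero.* Let $Z_l=\{z:(z,1)\in\mathcal K_l\}$ for $l\le D$. Call a sign vector $\chi$ on an initial segment of $[n]$ *viable* if some $z\in Z_l$ has $\chi_iz_i\ge\gamma'$ on that segment. Then $\mathcal K_l(\chi)=\{0\}$ unless $\chi$ is viable.

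Suppose that the viable vectors of some length shatter a set $I$ of size $m$. For $s>0$ and independent uniform signs $\epsilon_i$, put
$$\Phi_h=\mathbb E\exp\Big(s\sup_{z\in Z_h}\sum_{i\in I}\epsilon_iz_i\Big).$$
Shattering gives $\Phi_l\ge\exp(s\gamma'm)$.

The set $Z_{h+1}$ lies in the convex hull of $\pm\sigma(Z_h)$. Symmetry of the signs and Theorem A.3(i) therefore give $\Phi_{h+1}\le2\Phi_h$.

For $h=1$, the supremum is at most $\|\sum_{i\in I}\epsilon_i\tilde x_i\|$. This norm has mean at most $\sqrt{2m}$, and one sign changes it by at most $2\sqrt2$. The bounded differences inequality gives $\Phi_1\le\exp(s\sqrt{2m}+s^2m)$. Altogether,
$$s\gamma'm\le D\ln2+s\sqrt{2m}+s^2m.$$
Taking $s=\gamma'/4$ yields $m=O(D/\gamma^2)$. By Theorem A.3(ii), each layer has $n^{O(D/\gamma^2)}$ viable vectors of each length.

*The algorithm.* Describe each $\mathcal K_l$ as a linear image of a rational polyhedral cone. Given this description, list the viable vectors by extending them one coordinate at a time and testing each extension with a linear program.

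The description of $\mathcal K_{l+1}$ uses two copies of that of $\mathcal K_l$ for each viable $\chi\in\{\pm1\}^n$, with $n$ further inequalities per copy. Each layer thus multiplies the size by $n^{O(D/\gamma^2)}$.

The final problem is a convex quadratic program of size $n^{O(D^2/\gamma^2)}\mathrm{poly}(L,\log(1/\varepsilon))$. It is feasible and its objective is nonnegative, so Theorem A.3(iv) finds an exact minimizer. Reading off the summands layer by layer gives $\hat f$. ∎
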